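# Estimation of multi-layer threshold models by contrast with noise, in polynomial and quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-contrastive estimation turns the fitting of an unnormalized model into a classification problem. For multi-layer models this problem is not convex, and the statistical theory does not say how to solve it. We give estimators with guaranteed running time for models in which $k$ threshold units act on polynomial features of degree $D$ in $n$ variables. No rank, sparsity or genericity condition is placed on the features.

First, let the data density be a standard Gaussian times a fixed number of step or rectifier units. For quadratic features, as in two-layer models of natural images, we reach $L^1$ error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and $M$. Here $M$ bounds the inverse partition function and the size of the rectified features. For every higher fixed degree, the time is a fixed power of $n$ times a quasi-polynomial in $M/\epsilon$.

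Second, let the data follow the noise restricted to a set defined by an arbitrary Boolean function of the $k$ thresholds. A concave logistic objective then finds the set in time $\exp(\mathrm{poly}(k,D,\ln(nM/\epsilon)))$. This holds for every log-concave noise distribution and, if the features are linear, for uniform binary noise.

Both results carry over to supervised learning. In particular, intersections of a fixed number of quadratic threshold functions are learnable under the Gaussian distribution in time polynomial in $n$ and $1/\epsilon$.

**Keywords:** Unnormalized models, noise-contrastive estimation, polynomial threshold functions, computation, natural image statistics

## 1. Introduction

We consider density estimation in the following setting. Independent observations of $x\in\mathbb R^n$ come from an unknown density

$$p_d(x)=\frac1Z\,r_0(x)\,p_n(x),\qquad Z=\int r_0(u)p_n(u)\,du, \tag{1}$$

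where $p_n$ is a noise density from which we can sample. The nonnegative function $r_0$ is computed by a network. Its lower layers produce polynomials $q_1,\dots,q_k$ of degree at most $D$, and its upper layers apply thresholds to them. The polynomials and the partition function $Z$ are unknown.

Gutmann and Hyvärinen (2012) showed that the shape and the scale of an unnormalized model can be learned together by classifying data against noise. Their main application has the form (1). The features pool squared filter outputs, so that $D=2$, and the thresholds are meant to be exceeded by natural images but not by noise. Their consistency theorem concerns the global maximizer of the objective, while their two-layer models are fitted by local search. This leaves open whether such models can be estimated in high dimensions by any procedure with a guaranteed, moderate running time.

The question is difficult even for two step units. If $r_0=1[q_1>0]\,1[q_2>0]$, we have to learn an intersection of two polynomial threshold functions from positive examples. Earlier work follows two main approaches.

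- The first approximates the target in mean by a polynomial. It gives time $n^{\mathrm{poly}(kD/\epsilon)}$ for Gaussian inputs (Klivans et al., 2008; Kane, 2011) and $n^{O(k^2/\epsilon^2)}$ for halfspaces on the binary cube (Klivans et al., 2004). Lee et al. (2024) developed it for positive examples. For log-concave inputs, the bounds of this type depend much more strongly on $1/\epsilon$ (Kane et al., 2013).
- The second looks for a low-dimensional subspace that contains the features. It gives polynomial time for intersections of a fixed number of halfspaces (Blum and Kannan, 1997; Vempala, 2010). A single quadratic feature, however, can depend on all $n$ directions.

The closest work is that of Diakonikolas et al. (2026), who study intersections of quadratic thresholds under the Gaussian distribution by means of polynomial regularity. Alman et al. (2026) learn functions of $k$ halfspaces under any distribution in time $\mathrm{poly}(2^{\sqrt n(\log n)^{O(k)}},1/\epsilon)$. They note that for $\epsilon=1/n$, no earlier algorithm took time $2^{o(n)}$, even for two halfspaces on the uniform cube. Low-degree moments have also recently been used to estimate the parameters of truncated distributions (arXiv:2612.08812).

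We propose here two estimators. The first finds, by linear algebra, a polynomial that nearly vanishes where the units switch. It then contrasts data with noise only among the points that can be reached from the query point without crossing a zero of this polynomial. The second is a form of logistic regression. It rests on the fact that a polynomial can have small logistic loss at a degree exponentially lower than approximation in mean requires.

To our knowledge, three consequences are new even with labelled examples:

- a bound polynomial in both $n$ and $1/\epsilon$ for intersections of a fixed number of quadratic thresholds under the Gaussian distribution;
- for such intersections in every higher fixed degree, an exponent of $n$ that does not depend on $\epsilon$;
- a bound quasi-polynomial in $n/\epsilon$ for arbitrary functions of polylogarithmically many thresholds, of bounded degree under log-concave distributions and of degree one on the uniform cube.

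Section 2 treats products of threshold units and Section 3 general threshold networks. The two can be read independently. Section 4 applies the results to the two-layer image model, and Section 5 concludes. Running times count operations on real numbers and draws of random variables.

## 2. Products of threshold units

Subsection 2.1 introduces the model and the idea of the method. Subsection 2.2 defines the estimator, and Subsection 2.3 states its guarantee. In this section $p_n$ is standard normal, and $\|\cdot\|$ is the $L^2$ norm under the standard normal distribution.

### 2.1 Density estimation by local comparison

Let $q_1,\dots,q_k$ be nonzero polynomials of degree at most $D$, and let

$$r_0=\prod_{j=1}^k\psi_j,\qquad \psi_j=1[q_j>0]\ \text{ (step unit)}\quad\text{or}\quad \psi_j=a+\max(q_j,0)\ \text{ (rectifier unit)}. \tag{2}$$

The floor $a$ is the constant one. If $n,D\ge2$, we also allow $a(x)=|x|^2/n$, which is needed for data on a sphere. We assume that a number $M\ge2$ is known such that

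$$Z\ge 1/M,\qquad \|q_j\|\le M\ \text{ for every rectifier unit}. \tag{3}$$

Put $K=kD$ and $r=r_0/Z$. For each of the $2^k$ sign patterns of the $q_j$, formula (2) expresses $r$ as a polynomial of degree at most $K$. We call these polynomials the *pieces*, and write $\pi_x$ for the piece that applies at $x$. If we knew which observations share their piece with $x$, we could estimate $\pi_x$ by a linear comparison of data and noise.

To find the boundaries between pieces, we use the random circles $x(\theta)=x\cos\theta+y\sin\theta$, with $x,y$ independent and standard normal. Kane (2011) used such circles to bound noise sensitivity. For a polynomial $\varphi(x,y)$, the derivative along the circle is $\partial\varphi=y\cdot\nabla_x\varphi-x\cdot\nabla_y\varphi$. The operator

$$\mathcal L=\partial\prod_{l=1}^K(\partial^2+l^2)$$

has order $N=2K+1$ and annihilates every piece. The functional

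$$\Lambda(\varphi)=\mathrm E_{x\sim p_d,\;y\sim p_n}\,\mathcal L\varphi(x,y) \tag{4}$$

therefore sees only the boundaries. It can be estimated by pairing each observation with a noise point. We look for polynomials $w$ such that $\Lambda(w\varphi)$ vanishes for all $\varphi$ of bounded degree.

Linear equations of this kind were used by Lasserre and Putinar (2015) to recover algebraic boundaries from exact moments, and by Ongie and Jacob (2016) for piecewise constant images. Our setting adds two difficulties. The equations must be stable under sampling error, uniformly in the dimension and also when boundaries nearly coincide. Moreover, the regions between boundaries can be thin and curved, and polynomially many observations contain no near neighbors.

### 2.2 Definition of the estimator

The tuning parameters $\zeta,m,h,\tau,R$ and the sample size $T$ are fixed in Appendix A.2.

**Boundary polynomial.** Estimate the bilinear form $(w,\varphi)\mapsto\Lambda(w\varphi)$ in orthonormal Hermite bases from $T$ pairs. Here $w(x)$ has degree at most $NK$ and $\varphi(x,y)$ has degree at most $3N^2K$. Let $w_1,w_2,\dots$ be the orthonormal singular vectors, on the side of $w$, with singular value at most $\sqrt\zeta$. Put $W=\sum_iw_i^2$.

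**Links.** Let $\theta_0=1/(8K+24)$ and $z^\star=e_1\cos\theta_0+e_2\sin\theta_0\in\mathbb R^m$. Let $\mathcal N$ be an $h$-net of the unit sphere of $\mathbb R^m$, in geodesic distance, that contains $e_1$ and $z^\star$.

Given two points $x,x'$ and $m-2$ auxiliary standard normal vectors, let $G$ be the $n\times m$ matrix with $Ge_1=x$, $Gz^\star=x'$, and the auxiliary vectors as its last columns. Connect two non-antipodal points of $\mathcal N$ if $W(Gz)\ge\tau$ on the shorter arc between them. This is a univariate polynomial inequality of bounded degree. The link from $x$ to $x'$ is *open* if the resulting graph has a path from $e_1$ to $z^\star$.

**Walks.** Let $\ell$ be the least integer with $\rho=\cos^\ell\theta_0\le1/2$.

- A *chain* is a sequence $x_i=x_{i-1}\cos\theta_0+\xi_i\sin\theta_0$, $1\le i\le\ell$, with auxiliary vectors for each link. The start $x_0$, the $\xi_i$ and the auxiliary vectors are independent and standard normal.
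- A *fork* consists of two chains with a common start. Each innovation and auxiliary vector of the second chain has correlation $-\rho^2/(1-\rho^2)$ with its counterpart in the first. The two ends $u,v$ are then uncorrelated, and hence independent.
- A *walk* is a fork together with a third chain that ends at $u$ and is independent of the fork given $u$. Call the start of this chain $x$.

A walk thus leads through $3\ell$ links from $x$ to an independent point $v$. It is jointly Gaussian, so it is easily sampled given $(x,v)$. Let $I(x,v)=1$ if all links of such a sample are open, and $I(x,v)=0$ otherwise.

**Local contrast.** Take new data $x_1,\dots,x_T$ and noise $y_1,\dots,y_T$. For a query point $x$, let $\hat\pi_x$ maximize

$$\frac1T\sum_{t=1}^TI(x,x_t)\,\pi(x_t)-\frac1{2T}\sum_{t=1}^TI(x,y_t)\,\pi(y_t)^2 \tag{5}$$

over polynomials $\pi$ of degree at most $K$, with $\hat\pi_x=0$ if there is no unique maximizer. The estimate $\hat r(x)$ is $\hat\pi_x(x)$, clipped to $[0,R]$. The normal variables that drive the $2T$ walks are drawn once and reused for every query, so $\hat r$ is a fixed function. Apart from the factors $I$, (5) is the least-squares objective of Kanamori et al. (2009).

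### 2.3 Properties of the estimator

**Theorem 1 (Products of threshold units)** *For every $k$ and $D$ there is a constant $C$ with the following property. Let $p_n$ be standard normal, let $p_d$ satisfy (1)–(3), and let $0<\epsilon<1/2$. With probability at least $0.9$,*

$$\int|\hat r(u)p_n(u)-p_d(u)|\,du\le\epsilon .$$

*The sample size, the time to construct $\hat r$ and the time to evaluate it are at most*

*(a) $(nM/\epsilon)^C$ if $D\le2$;*

*(b) $n^C\exp\big(C\ln^C(M/\epsilon)\big)$ for general $D$.*

Appendix A.2 contains the proof. As in noise-contrastive estimation, no normalization is imposed, and the estimate integrates to one up to $\epsilon$. The features may have full rank, common factors or multiple zeros, and they need not be identifiable.

**Corollary 2** *For fixed $k$, intersections of $k$ quadratic threshold functions can be learned to error $\epsilon$ from noiselessly labelled standard normal examples in time polynomial in $n$ and $1/\epsilon$. For any fixed degree, time $n^C\exp(C\ln^C(2/\epsilon))$ suffices.*

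**Proof** Let $S$ be the intersection. From $O(1/\epsilon)$ examples we can conclude, with high probability, that $p_n(S)\le\epsilon$ or that $p_n(S)\ge\epsilon/2$. In the first case, return the empty set. In the second, apply Theorem 1 to the positive examples with $M=2/\epsilon$ and accuracy $\epsilon/2$. Since $r\ge1$ on $S$ and $r=0$ elsewhere, the set $\{\hat r>1/2\}$ has error at most $\epsilon$. ■

## 3. General threshold networks

We now allow any computation above the thresholds, a growing number of units, and non-Gaussian noise. In return, the output of the network is binary.

### 3.1 Definition of the estimator

Let $r_0$ be the indicator of a set $S$ such that membership in $S$ is an arbitrary unknown function of the bits $1[q_j>0]$, $j\le k$. Then $Z=p_n(S)$, and we again assume $Z\ge1/M$. For a polynomial $g$ and a trial value $z\in[0,1]$ of the partition function, let

$$J_T(g,z)=\frac zT\sum_{t=1}^Tg(x_t)-\frac1T\sum_{t=1}^T\ln\big(1+e^{g(y_t)}\big). \tag{6}$$

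This is the logistic objective for positive and unlabelled data of du Plessis et al. (2015). It is concave in $g$. With $f=1$ on $S$ and $f=-1$ elsewhere, its expectation $J$ satisfies

$$-J(g,Z)=\mathrm E_{p_n}\ln\big(1+e^{-fg}\big). \tag{7}$$

For each $z$ on a grid, we maximize $J_T(\cdot,z)$ over polynomials of bounded degree and norm, and obtain a candidate set $\{\hat g_z>0\}$. The estimate $\hat S$ is the candidate $A$ that minimizes $p_n(A)+2p_d(A^c)$, as measured on validation samples.

### 3.2 Properties of the estimator

**Theorem 3 (General threshold networks)** *Let $p_n$ be a log-concave density on $\mathbb R^n$. Alternatively, let $p_n$ be uniform on $\{-1,1\}^n$ and $D=1$. Let $S$ and $M\ge 2$ be as in Subsection 3.1, and let $0<\epsilon<1/2$. With probability at least $0.9$,*

$$p_n(\hat S\,\triangle\, S)\le\epsilon Z .$$

*The sample size and the running time are at most $\exp\big((kD\ln(nM/\epsilon))^{C}\big)$, where $C$ is an absolute constant. Only samples from $p_n$ are needed.*

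It follows that $p_n(\hat S)$ equals $Z$ up to relative error $\epsilon$, and that $p_n$ conditioned on $\hat S$ is within $2\epsilon$ of $p_d$ in $L^1$.

The proof, in Appendix A.3, starts from the construction of Newman (1964), as used by Beigel et al. (1995) and Klivans et al. (2004). It gives a polynomial with the sign of $f$ wherever no $|q_j|$ is very small or very large. Under a continuous distribution, the exceptional points are too frequent to be absent from the sample. We multiply by a high even power of $q_1\cdots q_k$. This preserves the correct signs and makes the errors near the boundaries harmless for the logistic loss.

**Corollary 4** *Any Boolean function of $k$ threshold functions of degree $D$ can be learned to error $\epsilon$ from noiselessly labelled examples, under any unknown log-concave density, in time $\exp(\mathrm{poly}(k,D,\ln(n/\epsilon)))$. For $D=1$, the same holds under the uniform distribution on $\{-1,1\}^n$, with no bound on the weights.*

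**Proof** Argue as for Corollary 2. Use the positive examples as data, and further examples with their labels removed as noise. ■

## 4. Application to two-layer models of natural images

After preprocessing and rescaling, the image patches of Gutmann and Hyvärinen (2012) lie on the sphere $|x|^2=n$. Their thresholding model is

$$\ln p(x)=\sum_{j=1}^k f_{\rm th}\big(\ln(\alpha_jy_j+1)+b_j\big)+c,\qquad y_j=\sum_iQ_{ji}(w_i^Tx)^2,$$

where $f_{\rm th}$ is a smoothed version of $\max(\cdot,0)$. We consider two sharp versions of it.

In the *rectified* version, $f_{\rm th}=\max(\cdot,0)$. The $j$-th factor of the density is then $a+\max(q_j,0)$, with $a=|x|^2/n$ and $q_j=e^{b_j}\alpha_jy_j+(e^{b_j}-1)a$.

In the *hard* version, the density is uniform on the set where every $y_j$ exceeds a threshold $t_j$. This corresponds to step units with $q_j=y_j-t_ja$.

**Corollary 5** *Fix the number $k$ of second-layer units, and let these $q_j$ satisfy (3). Both versions can be estimated to $L^1$ error $\epsilon$ in time polynomial in $n$, $M$ and $1/\epsilon$, for any number of first-layer filters and any pooling weights.*

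**Proof** The function $r_0$ in (2) is homogeneous of degree $2k'$, where $k'$ is the number of rectifier units. Under (1), the radius is therefore independent of the direction and has the chi distribution with $n+2k'$ degrees of freedom. The direction follows the model on the sphere. Give each observation such a radius and apply Theorem 1(a). Projecting the estimate radially does not increase the $L^1$ error. ■

For the hard version, the same reduction and Theorem 3 allow polylogarithmically many second-layer units in quasi-polynomial time.

## 5. Conclusions

We have shown that the contrast between data and noise determines multi-layer threshold models computationally as well as statistically, provided that the number of threshold units is small. For a fixed number of step or rectifier units on quadratic features, with Gaussian noise, the cost is polynomial in $n$, $M$ and $1/\epsilon$. For binary networks with polylogarithmically many units of bounded degree and log-concave noise, a concave objective gives quasi-polynomial cost.

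The results have clear limits. The exponents grow with $k$, so models with as many second-layer units as dimensions are out of reach. The exponent in Theorem 1 is not explicit, and we do not propose that estimator for practical use. The cost depends on $1/Z$, so the noise must overlap with the data. The estimators return the density and not the weights. Smooth thresholds and spline log-densities are not covered, and we leave open whether part (a) of Theorem 1 holds for all degrees.

## Appendix A. Proofs of the theorems

### A.1 Preliminaries

We use the following facts.

**(F1)** For a polynomial $g$ of degree at most $j$ under a log-concave density, $\|g\|_t\le(Ct)^j\|g\|_2$ for $t\ge2$ (Carbery and Wright, 2001). The same holds on the uniform cube, by hypercontractivity.

**(F2)** Under a log-concave density, $\Pr(|g|\le t\|g\|_2)\le Cj\,t^{1/j}$ for nonzero $g$ of degree at most $j$ (Carbery and Wright, 2001).

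**(F3)** A positive, nondecreasing semialgebraic function on $(0,1)$ is bounded below by $ct^C$ for some $c,C>0$ (Bochnak et al., 1998, Section 2.6).

**(F4)** A subset of $\mathbb R^m$ defined by non-strict polynomial inequalities whose degrees sum to $j$ has at most $(j+2)^m$ connected components (Milnor, 1964). These components are path connected.

**(F5)** If standard normal vectors $\xi,\xi'$ are jointly Gaussian with cross-covariance $\kappa I$, $|\kappa|<1$, then $\Pr(\xi\in A,\xi'\in A)\ge\Pr(\xi\in A)^{2/(1-|\kappa|)}$. This is the reverse hypercontractive inequality of Borell (1982), applied to $A$ and $\pm A$.

**(F6)** If $G$ is an $n\times m$ standard normal matrix and $g$ has degree at most $j$, then $\mathrm E\sup_{|z|=1}g(Gz)^2\le(m+1)^j\|g\|^2$. Indeed, in a rotation-invariant space of functions on the sphere, the squared supremum is at most the dimension times the mean square. By Bernstein's inequality, the Lipschitz constant of $z\mapsto g(Gz)$ on the sphere is at most $j$ times its supremum.

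### A.2 Proof of Theorem 1 (products of threshold units)

In this subsection, $c$ and $C$ are positive constants that depend only on $k$ and $D$. Put $\bar q_j=q_j/\|q_j\|$ and $P=\prod_j\bar q_j$. By (F1) and (F2), $c\le\|P\|\le C$. By (F1) and (3), $Z\le CM^k$, and $r$ and all pieces have norm at most $M_1=CM^{k+1}$.

For polynomials of bounded degree, (F1) gives $\|\varphi\psi\|\le C\|\varphi\|\|\psi\|$. Also $\|\partial\varphi\|\le\deg(\varphi)\|\varphi\|$, because $\partial$ generates a unitary group whose frequencies are bounded by the degree.

#### A.2.1 Lemmata on the boundary polynomial

We first work on a single circle. *Circle data* consist of

- nonzero trigonometric polynomials $\bar q_j$ of degree at most $D$;
- a positive one, $a$, of degree at most $D$;
- a nonnegative one, $W$, of degree at most $2NK$;
- numbers $\lambda_j\ge0$ for the rectifier units.

They define $r_0(\theta)$ through (2), with $q_j=\lambda_j\bar q_j$ for rectifier units and $q_j=\bar q_j$ for step units. The dimension of the space of circle data does not depend on $n$.

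At a zero $b$ of $P$, let $J_b$ be the piece of $r_0$ on the right of $b$ minus the piece on its left. Call $b$ a *break point* if $J_b\not\equiv0$. Its *type* is $(\mu,o)$, where $\mu_j\le2D$ is the order of vanishing of $\bar q_j$ at $b$ and $o\le2K$ is that of $J_b$. Write $|\mu|=\sum_j\mu_j$. Integration by parts gives, for smooth periodic $\varphi$,

$$\int_0^{2\pi}r_0\,\mathcal L\varphi\,d\theta=\sum_b\ \sum_{i+i'\le2K}c_{i,i'}\,J_b^{(i)}(b)\,\varphi^{(i')}(b), \tag{8}$$

with constant coefficients that satisfy $c_{i,2K-i}=(-1)^{i+1}$.

On the random circle $x(\theta)$, the left side has expectation $2\pi Z\Lambda(\varphi)$, by rotation invariance. A break point at which $\varphi$ vanishes to order $N$ contributes nothing to (8). Hence

$$\Lambda(P^N\varphi)=0\quad\text{for every polynomial }\varphi. \tag{9}$$

We now construct test functions for a converse. If $o=0$ and some step unit has odd $\mu_j$, let $\sigma_{\mu,o}=\bar q_j^{(\mu_j)}$ for the first such $j$. Otherwise let $\sigma_{\mu,o}=1$. Define

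$$\varphi_{\mu,o}=(-1)^{o+1}\,\sigma_{\mu,o}\,W^N\Big(\prod_j\bar q_j^{(\mu_j)}\Big)^{2N}\big(P^{(|\mu|-1)}P^{(|\mu|)}\big)^{2K-o}.$$

List the finitely many types by increasing $|\mu|$, and for equal $|\mu|$ by increasing $o$. Let $V_1,V_2,\dots$ be the values of (8) for the corresponding test functions.

**Lemma 6** *For any circle data, if $V_1=\dots=V_{i-1}=0$ then $V_i\ge0$. If all $V_i$ vanish, then $W$ vanishes at every break point.*

**Proof** We first show that $\sigma_{\mu,o}(b)J_b^{(o)}(b)>0$ at a break point $b$ of type $(\mu,o)$.

Suppose that a step unit $j$ has odd $\mu_j$. Then $r_0$ is zero on one side of $b$. On the other side, all step units equal one and the piece is positive at $b$. So $o=0$, and $J_b(b)$ has the sign of $\bar q_j^{(\mu_j)}(b)$.

Otherwise, all step units equal one on both sides. Among the rectifier units with $\lambda_j>0$, let $A$ contain those that switch on at $b$, and $B$ those that switch off. Then $J_b$ is a function that is positive at $b$, multiplied by

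$$\prod_{j\in A}(1+q_j/a)-\prod_{j\in B}(1+q_j/a).$$

The leading Taylor coefficients at $b$ of $q_j$, $j\in A$, and of $-q_j$, $j\in B$, are all positive. A product of several $q_j$ vanishes to higher order than each of its factors. The leading coefficient of $J_b$ is therefore positive.

Now let $(\mu,o)$ be the $i$-th type, and assume inductively that $W$ vanishes at all break points of earlier types. These do not contribute to $V_i$, because of the factor $W^N$. Any other break point has a type $(\mu',o')$ with $|\mu'|\ge|\mu|$.

If $\mu'\ne\mu$, then $\mu'_j>\mu_j$ for some $j$. Thus $\bar q_j^{(\mu_j)}(b)=0$, and the point does not contribute.

If $\mu'=\mu$, then $P^{(|\mu|-1)}P^{(|\mu|)}$ has a simple zero at $b$, with positive derivative. By (8), the contribution is zero if $o'>o$, and it is a positive multiple of $W(b)^N$ if $o'=o$.

So $V_i\ge0$, and equality forces $W$ to vanish at all break points of the $i$-th type. ■

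The next lemma makes this argument stable, with constants that do not depend on the dimension.

**Lemma 7** *Let $W(x)\ge0$ be a polynomial of degree at most $2NK$ with $\|W\|\le1$, and let $0<\delta<1$. Suppose that $|\Lambda(W\varphi)|\le\zeta'\|\varphi\|$ for all $\varphi$ of degree at most $3N^2K-NK$, where $\zeta'\le c(\delta/M)^C$. Then, for every fixed $\theta\in[0,\pi]$,*

$$\Pr\big(W\ge\delta\text{ on the arc }x([0,\theta]),\ \text{and}\ \|\pi_{x(0)}-\pi_{x(\theta)}\|>\delta\big)\le\delta .$$

**Proof** For $t\in(0,1)$, let $\mathcal C_t$ be the set of circle data with

$$t\le\max|\bar q_j|\le1/t,\qquad t\le a\le1/t,\qquad W\le1/t,\qquad\lambda_j\le1/t.$$

This set is compact and semialgebraic. Each $V_i$ is continuous on it, by the left side of (8) and dominated convergence. Each $V_i$ is semialgebraic, by the right side of (8).

For $t\le1/M$, the data of the random circle fall outside $\mathcal C_t$ with probability at most $Ct^c$. This follows from (F2) and Markov's inequality. If $a=|x|^2/n$, we use that its minimum on the circle is at least $\det H/\operatorname{tr}H$, where $H$ is the Gram matrix of $x,y$ divided by $n$. The polynomial $\det H$ has mean at least $1/2$, so (F2) applies to it.

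Each test function equals $W$ times a polynomial in $(x,y)$ of norm at most $C$ and degree at most $2N^2K+4K^2+K\le3N^2K-NK$. Hence

$$|\mathrm EV_i|\le CM^k\zeta',\qquad \mathrm EV_i^2\le CM^{2k}.$$

By Lemma 6, $\sum_{l<i}|V_l|$ is positive on the compact set $\mathcal C_t\cap\{V_i\le-t\}$. Its infimum there, capped at one, is a positive nondecreasing semialgebraic function of $t$. By (F3), it is at least $ct^C$. Writing $|V_i|=V_i+2\max(-V_i,0)$ and applying Cauchy–Schwarz, we obtain for $t\le 1/M$

$$\mathrm E|V_i|\le CM^k\zeta'+2t+CM^k\Big(t^c+t^{-C}\sum_{l<i}\mathrm E|V_l|\Big)^{1/2}.$$

Induction over the finitely many $i$ now shows that, for every $\nu\in(0,1)$,

$$\zeta'\le c(\nu/M)^C\quad\Longrightarrow\quad\sum_i\mathrm E|V_i|\le\nu. \tag{10}$$

Consider next the data in $\mathcal C_t$ for which some arc of length at most $\pi$ has three properties:

1. $W\ge t$ on the arc;
2. all $|\bar q_j|\ge t$ at both ends;
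3. the pieces of $r_0$ at the two ends differ by at least $t$ somewhere on the circle.

These data form a compact semialgebraic set. The arc contains a break point with $W>0$. Lemma 6 and (F3) therefore give $\sum_i|V_i|\ge ct^C$ on this set.

Choose $t=c(\delta/M)^C\le\delta$. By (F2) and $Z\ge1/M$, the following hold outside an event of probability $\delta/2$. The circle data lie in $\mathcal C_t$, property 2 holds for $[0,\theta]$, and any two pieces with $\|\pi-\pi'\|>\delta$ satisfy $Z|\pi(x)-\pi'(x)|\ge t$. The event in the lemma then implies $\sum_i|V_i|\ge ct^C$. By (10) and Markov's inequality, this has probability at most $\delta/2$. ■

#### A.2.2 Lemmata on walks

Call a link with matrix $G$ *$s$-joined* if some continuous path on the unit sphere leads from $e_1$ to $z^\star$ with $|P(Gz)|\ge s$ throughout. This property is preserved if $s$ is decreased or columns are added to $G$.

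For $0<\eta\le1/4$, we call numbers $m,s,\beta$ *admissible for $\eta$* if

$$m\le C,\quad s,\beta\ge\eta^C\qquad(D\le2),$$

$$m\le C\ln^C(1/\eta),\quad s,\beta\ge\exp(-C\ln^C(1/\eta))\qquad(D>2).$$

Bounds of either form are preserved under a bounded number of compositions.

**Lemma 8** *There are admissible $m,s,\beta$ such that, for every set $B$ with $p_n(B)\ge\eta$ and a standard normal $n\times m$ matrix $G$,*

$$\Pr(Ge_1\in B\text{ and the link is }s\text{-joined})\ge\beta.$$

**Proof** Let $\Omega$ be the event that $Ge_1\in B$ and that a path with $|P(Gz)|\ge2s$ leads from $e_1$ to *some* point at angle $\theta_0$ from $e_1$. We first find admissible $m,s,\beta_0$ with $\Pr(\Omega)\ge\beta_0$.

*General degree.* By (F4), the set $\{|z|=1,\ |P(Gz)|\ge2s\}$ has at most $(2K+6)^m$ components. A cap of radius $\theta_0$ has normalized measure at most $\theta_0^{m-1}$. The components that fit inside such a cap thus have total measure at most $(2K+6)4^{1-m}$. By rotation invariance, this also bounds the probability that $e_1$ lies in one of them.

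For $m$ of order $\ln(1/\eta)$, this probability is at most $\eta/4$. For $s=c\eta^K$, (F2) gives $\Pr(|P(Ge_1)|<2s)\le\eta/4$. Hence $\Pr(\Omega)\ge\eta/2$.

*Degree at most two.* Let $p=k+2$, $m=2p$ and $s_0=c\eta^2$. By (F2), Markov's inequality and the pigeonhole principle, there is a set $B'\subset B$ of measure at least $\eta^C$ on which every $|\bar q_j|$ is at least $s_0$ and every $\bar q_j$ varies by at most $2^{-p-1}s_0$.

Label the basis of $\mathbb R^m$ as $e_{i0},e_{i1}$, $i\le p$, and put

$$z(u)=p^{-1/2}\sum_{i=1}^p\big((1-u_i)e_{i0}+u_ie_{i1}\big),\qquad\text{so that}\quad|z(u)|^2=1+\frac2p\sum_i(u_i^2-u_i).$$

Applying Cauchy–Schwarz once for each $i$, as in the usual box inequality, gives

$$\Pr\big(Gz(u)\in B'\text{ for all }u\in\{0,1\}^p\big)\ge p_n(B')^{2^p}=:\beta_0.$$

Assume that this event occurs. Since $\bar q_j$ has degree at most two,

$$\bar q_j(Gz(u))=h_j(u)+\sum_i\gamma_{ji}(u_i^2-u_i)$$

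for a multilinear $h_j$. By interpolation from the vertices of the cube, $|h_j(u)-h_j(0)|\le s_0/2$ whenever all $|u_i|\le1/2$.

The $k+1$ equations $\sum_iv_i=0$ and $\sum_i\gamma_{ji}v_i=0$ have a solution $v\in\mathbb R^p$ with $\max|v_i|=1/4$. Let

$$u_i(t)=\tfrac12\big(1-\sqrt{1+4tv_i}\big),\qquad0\le t\le1.$$

Then $u_i^2-u_i=tv_i$ and $|u_i|\le1/2$. So $z(u(t))$ stays on the unit sphere, and $|P|\ge(s_0/2)^k=:2s$ along this path. At $t=1$, some $|u_i|$ is at least $1/5$, so the path has moved a distance of at least $\sqrt{2/p}\,/5\ge\theta_0$. Rotating $z(0)$ to $e_1$ shows that $\Pr(\Omega)\ge\beta_0$.

*Reaching $z^\star$.* By (F6), the map $z\mapsto P(Gz)$ has Lipschitz constant at most $\Gamma_0=C(m+1)^{K/2}\beta_0^{-1/2}$, except with probability $\beta_0/2$. Suppose that this bound and $\Omega$ both hold. Then every point within distance $s/\Gamma_0$ of the end of the path can be reached with $|P|\ge s$. Such points make up a fraction at least $(cs/\Gamma_0)^m$ of all points at angle $\theta_0$ from $e_1$.

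The law of $G$ and both events are invariant under rotations that fix $e_1$. The lemma follows with $\beta=\tfrac12\beta_0(cs/\Gamma_0)^m$. ■

**Lemma 9** *There are admissible $m,s,\beta$ such that, for all $x$ outside a set of measure $\eta$, the walk started at $x$ has all its links $s$-joined with probability at least $\beta$.*

**Proof** Fix $B$ with $p_n(B)\ge\eta$, and consider first a chain. Suppose that with probability at least $\beta_i$ we have $x_0\in B$ and the first $i$ links joined. Given $x_i$, this event has conditional probability at least $\beta_i/2$ on a set of measure at least $\beta_i/2$. Apply Lemma 8 to that set and use the Markov property. After $\ell$ such steps, we obtain admissible $m,s,\beta_\ell$, independent of $B$, with

$$\mathrm E[1_B(x_0)\chi(x_0)]\ge\beta_\ell,\qquad\chi(x_0)=\Pr(\text{chain joined}\mid x_0).$$

In a fork, the driving variables have correlation of absolute value $\rho^2/(1-\rho^2)\le1/3$. By (F5) and Jensen's inequality,

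$$\Pr(x_0\in B,\ \text{fork joined})\ge\mathrm E[1_B\chi^3]\ge\beta_\ell^3.$$

Let $\phi(u)$ be the conditional probability of this event given the end point $u$. The third chain of the walk has the same law as the first chain of the fork. So, given $u$, it starts in $B$ and is joined with probability at least $\phi(u)$. Conditional independence yields

$$\Pr(x\in B,\ \text{walk joined})\ge\mathrm E\,\phi(u)^2\ge\beta_\ell^6=:\beta.$$

If the set where $\Pr(\text{walk joined}\mid x)<\beta$ had measure at least $\eta$, taking it as $B$ would contradict this inequality. ■

#### A.2.3 Proof of the theorem

**Proof** Set $R=4M_1^2/\epsilon$ and $\eta=\epsilon/(20R)$, and take $m,s,\beta$ from Lemma 9.

*The boundary polynomial.* The bilinear form has at most $(n+1)^C$ entries, and each is the mean of a variable with second moment at most $CM_1$. For $T\ge(nM/\zeta)^C$, it is therefore estimated within $\zeta$ in operator norm with probability at least $0.95$. We condition on this event.

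Let $w^\star=P^N/\|P^N\|$, and let $w$ be its projection on the span of the $w_i$. By (9), $\|w-w^\star\|\le\sqrt\zeta$. By Cauchy–Schwarz, $W\ge w^2$ everywhere. Furthermore,

$$|\Lambda(w_i\cdot w_i\varphi)|\le2\sqrt\zeta\,\|w_i\varphi\|$$

for $\varphi$ of degree at most $3N^2K-NK$. With $R_n=C(n+1)^{NK}$, the polynomial $W/R_n$ thus meets the conditions of Lemma 7 with $\zeta'=C\sqrt\zeta$, once $\zeta$ is small enough.

*Joined links are open.* Let $\delta_1=\beta\eta/(6\ell)$, $\Gamma=C(m+1)^{K/2}\delta_1^{-1/2}$ and $h=s/(8\Gamma)$. Normalizing a cubic grid gives a net with $|\mathcal N|\le(Cm/h)^m$. Choose $c_1$ such that $|w^\star|\ge c_1s^N$ wherever $|P|\ge s/2$, and put $\tau=c_1^2s^{2N}/4$.

Suppose that $\zeta\le c\,\delta_1\tau(m+1)^{-NK}$. By (F6), with probability at least $1-\delta_1$, the function $P(Gz)$ is $\Gamma$-Lipschitz and $|w-w^\star|(Gz)\le\sqrt\tau$ on the whole sphere. In that case, any path with $|P|\ge s$ can be followed by arcs between net points that stay within $4h$ of it. On these arcs $|P|\ge s/2$, and hence $W\ge\tau$.

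A walk is therefore joined but not open with probability at most $\beta\eta/2$. By Lemma 9 and Markov's inequality,

$$\Pr(I(x,v)=1\mid x)\ge\beta/2,\qquad v\sim p_n, \tag{11}$$

for all $x$ outside a set of measure $2\eta$.

*Open links nearly preserve the piece.* Let $\delta_2=(\epsilon\beta/(nM))^C$, with $C$ large, and let

$$\delta=\min\{\tau/R_n,\ \delta_2\eta/(3\ell|\mathcal N|^2)\}.$$

Take $\zeta=c(\delta/M)^C$, small enough for Lemma 7 and for the preceding step. The matrix $G$ maps each fixed arc between net points to an arc of a random circle. Apply Lemma 7 to all these arcs, in all $3\ell$ links. A path in the graph of one link needs at most $|\mathcal N|$ arcs. A union bound and Markov's inequality give

$$\Pr\big(I(x,v)=1,\ \|\pi_v-\pi_x\|>\delta_2\ \big|\ x\big)\le\delta_2 \tag{12}$$

for all $x$ outside a set of measure $\eta$.

*The local fit.* Let $\Phi$ be the vector of orthonormal Hermite polynomials of degree at most $K$, and identify polynomials with their coefficients. With expectations over $v\sim p_n$ and the walk, put

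$$A_x=\mathrm E[I(x,v)\Phi(v)\Phi(v)^T],\qquad b_x=\mathrm E[I(x,v)r(v)\Phi(v)].$$

By (11) and (F2), the least eigenvalue of $A_x$ is at least $c\beta^{2K+1}$. There are at most $2^k$ pieces, so (12), (F1) and Hölder's inequality give

$$|b_x-A_x\pi_x|\le CM_1\delta_2^{1/4}.$$

The maximizer of (5) is $\hat A_x^{-1}\hat b_x$, where $\hat A_x$ and $\hat b_x$ are unbiased sample averages. For every $x$, their mean squared errors are at most $(nM)^C/T$. Take $T\ge(nM/\delta)^C$. By Fubini's theorem and Markov's inequality, with probability at least $0.95$ both errors are at most $\delta_2$ for all $x$ outside a set of measure $\eta$. Outside another set of measure $\eta$, we have $|\Phi(x)|^2\le(n+1)^K/\eta$.

Thus, outside a set of total measure $5\eta$,

$$|\hat\pi_x(x)-r(x)|\le C\big((n+1)^K/\eta\big)^{1/2}\beta^{-2K-1}M_1\delta_2^{1/4}\le\epsilon/4.$$

After clipping,

$$\int|\hat r-r|\,p_n\le\epsilon/4+5\eta R+M_1^2/R\le\epsilon.$$

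*Cost.* The numbers $|\mathcal N|$, $1/\tau$ and $1/\beta$ do not depend on $n$. They are polynomial in $M/\epsilon$ if $D\le2$, and at most $\exp(C\ln^C(M/\epsilon))$ in general. The sample size and the number of operations are polynomial in these numbers and in $nM/\epsilon$. ■

### A.3 Proof of Theorem 3 (general threshold networks)

In this subsection, constants are absolute and norms refer to $p_n$. We discard units with $q_j=0$ and scale the others to $\|q_j\|=1$.

#### A.3.1 Lemmata

**Lemma 10** *Let $\tau,\eta\in(0,1/4]$, and suppose that $\Pr(\min_j|q_j|<\tau)\le\eta$ under $p_n$. Let $B=B_0+kD\ln(1/(\tau\eta))$, where $B_0$ is a large constant. There is a polynomial $g$ of degree at most $B^C$ and norm at most $\exp(B^C)$ with*

$$\mathrm E_{p_n}\ln(1+e^{-fg})\le4\eta.$$

**Proof** Write $f=F(\operatorname{sign}q_1,\dots,\operatorname{sign}q_k)$ where no $q_j$ vanishes. Put

$$R=e^{B^2},\qquad u=\eta\Big(\frac\tau{4R}\Big)^{2k},\qquad p(t)=\prod_{i=0}^{\lceil\log_2(R/u)\rceil}(t+2^{-i}R)^{\lceil\log_3(3k)\rceil}.$$

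Let $l=\deg p$, so that $l\le B^C$. For every $t\in[u,R]$, some $2^{-i}R$ is within a factor of two of $t$. Hence $|p(-t)|\le p(t)/(3k)$ on $[u,R]$. Define

$$H=\sum_{\sigma\in\{-1,1\}^k}F(\sigma)\prod_{j=1}^kp(\sigma_jq_j),\qquad g=2\ln(1/\eta)\,\tau^{-3kl}\,H\prod_{j=1}^kq_j^{2l}.$$

Suppose that all $|q_j|$ lie in $[u,R]$. The term of $H$ with $\sigma_j=\operatorname{sign}q_j$ is $f\prod_jp(|q_j|)$. The other terms together amount to at most a fraction $(1+1/(3k))^k-1<1/2$ of it. So $fH\ge\frac12\prod_jp(|q_j|)$.

With $Q=\max_j|q_j|$, we have everywhere

$$|g|\le2^{k+1}\ln(1/\eta)\big((R+Q)/\tau\big)^{3kl}.$$

By (F1), $\|g\|\le\exp(B^C)$. We bound the loss in four cases.

1. If all $|q_j|$ lie in $[\tau,R]$, then $p(|q_j|)\ge\tau^l$ and $fg\ge\ln(1/\eta)$. The loss is at most $\eta$.
2. If all $|q_j|$ lie in $[u,R]$ and one is below $\tau$, then $fg\ge0$. The loss is at most $\ln2$.
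3. If $Q\le R$ and some $|q_j|<u$, then $|g|\le2^{k+1}\ln(1/\eta)(2R/\tau)^{3kl}u^{2l}\le1$. The loss is at most $2$.
4. The event $Q>R$ has probability at most $k\exp(-ce^B)$, by (F1) and $R^{1/D}\ge e^B$. It contributes at most $(1+\|g\|)\Pr(Q>R)^{1/2}\le\eta$ to the expected loss.

Cases 2 and 3 together have probability at most $\eta$. The total is therefore at most $4\eta$. ■

For log-concave noise, (F2) gives the hypothesis of Lemma 10 with $\tau=(c\eta/(kD))^D$. On the cube, we may first have to change the weights. Related representations of halfspaces are studied by De et al. (2014). The dissociated set in the next proof is a device from inverse Littlewood–Offord theory (Tao and Vu, 2009).

**Lemma 11** *Let $0<\eta\le1/4$. Every halfspace of $\{-1,1\}^n$ can be written exactly as $\{q'>0\}$, with an affine $q'$ that satisfies*

$$\Pr(|q'|<1)\le\eta,\qquad\max|q'|\le(2n)^{C\ln(1/\eta)}.$$

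**Proof** Start with a representation $q=w_0+\sum_iw_ix_i$ that has no zero on the cube. Scale it so that $\Pr(|q|<1)\le\eta<\Pr(|q|\le1)$.

Choose a maximal set $A\subset\{1,\dots,n\}$ such that every nontrivial combination of $(w_i)_{i\in A}$ with coefficients in $\{-1,0,1\}$ has absolute value greater than one. Once the other coordinates are fixed, at most one setting of the coordinates in $A$ gives $|q|\le1$. Hence $2^{|A|}<1/\eta$.

By maximality, each remaining weight $w_i$, $i\ge1$, is within one of such a combination, possibly the trivial one. With $\omega=(w_0,(w_i)_{i\in A})$ and $j=|A|+1$, we can thus write

$$q(x)=\omega\cdot z(x)+e(x).$$

Here $z(x)\in\mathbb Z^j$ is affine in $x$ with entries bounded by $n$, and $e$ is linear with $|e|\le n$.

Impose one constraint on $\omega'\in\mathbb R^j$ for each point $x$ of the cube. If $|\omega\cdot z(x)|\le n+1$, require $\omega'\cdot z(x)=\omega\cdot z(x)$. Otherwise require $\operatorname{sign}(\omega\cdot z(x))\,\omega'\cdot z(x)\ge n+1$.

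The vector $\omega$ satisfies this system. Cramer's rule, applied on a minimal face, gives a solution $\omega'$ with entries bounded by $j!\,n^{j-1}(n+1)$. Put $q'=\omega'\cdot z+e$. At each point of the cube, either $q'=q$, or $q'$ has the sign of $q$ and $|q'|\ge1$. ■

#### A.3.2 Proof of the theorem

**Proof** Let $\eta=\epsilon/(28M^2)$. Apply Lemma 10, using (F2) for log-concave noise, or Lemma 11 with $\eta/k$ for binary noise. This gives a polynomial with logistic loss at most $4\eta$, degree at most $L$ and norm at most $U$. Both $L$ and $\ln U$ are known and at most $(kD\ln(nM/\epsilon))^C$. The space of polynomials of degree at most $L$ has dimension $n_L\le(n+1)^L$.

By (F1) and Chebyshev's inequality, $C^Ln_L^2$ preliminary noise samples give, with probability $0.98$, an empirical norm that is within a factor of two of $\|\cdot\|$ on this whole space. Let $\mathcal G$ be the empirical ball of radius $2U$. It contains the polynomial of Lemma 10, and all its members have norm at most $4U$.

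We have $p_d\le Mp_n$, and $t\mapsto\ln(1+e^t)$ is 1-Lipschitz. Symmetrization and the contraction inequality therefore give

$$\mathrm E\sup_{g\in\mathcal G,\ 0\le z\le1}|J_T(g,z)-J(g,z)|\le CU\sqrt{Mn_L/T}.$$

Choose $T$ so that this supremum is at most $\eta$ with probability $0.98$. Use a grid for $z$ with spacing $\eta/(4U\sqrt M)$. At the grid point $z$ nearest to $Z$, we then have $|J(g,z)-J(g,Z)|\le\eta$ on $\mathcal G$.

Let $\hat g_z$ maximize $J_T(\cdot,z)$ over $\mathcal G$ to within $\eta$. By (7), its logistic loss is at most $9\eta$. A wrong sign costs at least $\ln2$, so the candidate $\{\hat g_z>0\}$ differs from $S$ on a set of noise probability at most $13\eta$.

For any set $A$, the validation score is

$$p_n(A)+2p_d(A^c)=Z+p_n(A\setminus S)+(2/Z-1)\,p_n(S\setminus A).$$

It lies between $Z+p_n(A\triangle S)$ and $Z+2Mp_n(A\triangle S)$. By Hoeffding's inequality, fresh samples estimate the scores of all candidates to within $\eta$ with probability $0.98$. The selected set then satisfies

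$$p_n(\hat S\triangle S)\le26M\eta+2\eta\le\epsilon/M\le\epsilon Z.$$

Each maximization is a concave problem on a Euclidean ball and can be solved by projected gradient ascent. The sample sizes and the total running time are polynomial in $C^L$, $n_L$, $U$, $M$ and $1/\eta$, which gives the stated bound. ■
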